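# Inexact Line Search without Step-Size Bounds: A Short Proof of the Tan–Varvitsiotis–Tan Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Varvitsiotis and Tan used sum-of-squares (SOS) optimization to obtain contraction factors for gradient descent on smooth, strongly convex functions. They treat Armijo and Goldstein steps under relative gradient noise, and Wolfe steps without noise. We prove these results, including their degree-1 SOS certificates, by a chain of inequalities in which each hypothesis enters at exactly one step. Earlier proofs bound the step size and the length of the search direction separately. We bound neither, because the two tests of the line search control the same product of these quantities, which can therefore be eliminated. No semidefinite program or interpolation theorem is needed. At noise level $\delta$, the shorter argument also improves the guaranteed decrease by a factor of at least $(1+\delta)^2/(1-\delta)^2$, and it covers the largest possible ranges of Armijo and Goldstein parameters.

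## 1 Introduction

Gradient descent (GD) is often run with an unknown smoothness constant and only an approximation of the gradient. The step size is then chosen by an inexact line search. A basic question is how much progress one such step guarantees.

To describe the setting, let $0\le\mu<L$, and let $f:\mathbb R^n\to\mathbb R$ be $\mu$-strongly convex, with an $L$-Lipschitz gradient and a minimizer $x_*$. Write $f_k=f(x_k)$ and $f_*=f(x_*)$. We study a single iteration, and abbreviate $g=\nabla f(x_k)$. Noisy GD sets $x_{k+1}=x_k+\gamma d$, where $\gamma>0$ and

$$\|d+g\|\le\delta\|g\| \tag{1}$$

for a fixed $\delta\in[0,1)$. We seek a contraction factor $t$ such that

$$f_{k+1}-f_*\le t\,(f_k-f_*). \tag{2}$$

Each line search considered here consists of two tests. The first bounds the decrease $f_k-f_{k+1}$ from below by a multiple of $\gamma\|d\|^2$. The second, together with smoothness, bounds the same quantity $\gamma\|d\|^2$ from below by a quadratic form in $g$ and $d$. Our proof joins these two inequalities before it uses (1). The step size is then gone, and the noise has to be estimated only once.

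### 1.1 Related Work

**Sum-of-squares certificates.** The results reproved here are the main rate bounds of Tan, Varvitsiotis and Tan [1, Theorems 4–6]. Their proof derives five inequalities from (1) and uses them to bound $\gamma$ from below for each rule. It then combines this with a lower bound on $\|d\|$. The last step is a certificate, found by semidefinite programming, that rests on an interpolation inequality of Taylor, Hendrickx and Glineur [2]. The framework is closely tied to the Performance Estimation Problem (PEP) of Drori and Teboulle [3], which had been applied to noise model (1) with exact line search in [4]. Berg Thomsen et al. [5] simplify other PEP proofs, using the number of hypotheses invoked as one measure of simplicity.

**Step-size bounds.** The classical analysis of a line search also passes through a lower bound on $\gamma$; see [6, proof of Theorem 3.2] and [7, Section 5.1]. A linear rate then follows from Polyak's inequality $\|g\|^2\ge2\mu(f_k-f_*)$ [8, 9], which we use too. Berahas, Cao and Scheinberg [10] treat noise of type (1) in a more general stochastic setting. They likewise combine a threshold step size with a separate estimate of the progress of an accepted step.

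For $\delta=0$, our chain is the classical argument in condensed form. The new point is the elimination of $\gamma\|d\|^2$ in the noisy case, where most of the work in [1] lies. The expansion in the gradient error that follows it is familiar from fixed-step analyses such as [11].

### 1.2 Summary of Results

For $b\in(0,1)$, define

$$q(b)=1-b-|1-2b|\,\delta-b\delta^2,\qquad \bar q(b)=(1-\delta)^2\left(\frac{1-\delta}{(1+\delta)^2}-b\right).$$

We prove (2), with a degree-1 SOS certificate, in the following cases.

*Armijo rule, for $\eta>1$ and $0<\epsilon<1/(1+\delta)$:*
$$t=1-\frac{4\mu\epsilon}{\eta L}\,q(\epsilon).$$

*Goldstein rule, for $\delta/(1+\delta)<\epsilon<1/2$:*
$$t=1-\frac{4\mu\epsilon}{L}\,q(1-\epsilon).$$

*Wolfe conditions, for $0<c_1<c_2<1/(1+\delta)$:*
$$t=1-\frac{2\mu c_1}{L}\,q(c_2).$$

The theorems of [1] are these statements with $\bar q$ in place of $q$. They assume that the relevant value of $\bar q$ is positive, and that $\delta=0$ in the Wolfe case. Since $|1-2b|\le1+2b$, we have

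$$q(b)\ \ge\ 1-\delta-b(1+\delta)^2\ =\ \Big(\frac{1+\delta}{1-\delta}\Big)^2\bar q(b)\ \ge\ \bar q(b)\qquad\text{whenever }\bar q(b)>0. \tag{3}$$

Moreover, $\bar q(b)>0$ implies $b<1/(1+\delta)$, so our parameter ranges contain those of [1].

**Paper Organization.** Section 2 shows how a decrease in $f$ yields a certificate. Section 3 establishes that decrease for the three rules, and Section 4 concludes. The rate bounds do not depend on Sections 2.3 and 3.4.

## 2 Description of the Approach

### 2.1 Background on SOS Certificates

Regard the function values, and the coordinates of the points and gradients, as variables. Suppose they satisfy quadratic constraints $h_i\ge0$ and $v_j=0$. A *degree-1 SOS certificate* for (2) consists of scalars $\sigma_i\ge0$ and $\theta_j\in\mathbb R$ for which the residual

$$R=t(f_k-f_*)-(f_{k+1}-f_*)-\sum_i\sigma_ih_i-\sum_j\theta_jv_j$$

is a sum of squares of affine polynomials.

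The constraints in [1] are six interpolation inequalities $h_1,\dots,h_6\ge0$ and a decrease inequality $h_7\ge0$, whose constant $\lambda$ depends on the rule. Only two of these polynomials will appear in our certificates. With $r=x_k-x_*$ and $\nabla f(x_*)=0$, they are

$$h_5=f_*-f_k+g^\top r-\frac{\|g\|^2+\mu L\|r\|^2-2\mu g^\top r}{2(L-\mu)},\qquad h_7=f_k-f_{k+1}-\lambda\|g\|^2 .$$

### 2.2 From a Decrease to a Certificate

The certificates need not be searched for. They come from the completed square in the usual proof of Polyak's inequality.

**Lemma 1.** *Suppose that $f_k-f_{k+1}\ge\lambda\|g\|^2$ with $\lambda\ge0$. Then (2) holds with $t=1-2\mu\lambda$, and it has a degree-1 SOS certificate in terms of $h_5$ and $h_7$.*

*Proof.* By strong convexity, $S:=f_*-f_k+g^\top r-\frac\mu2\|r\|^2\ge0$. Completing the square gives

$$\|g\|^2-2\mu(f_k-f_*)=2\mu S+\|g-\mu r\|^2.$$

Multiply by $\lambda$ and add $h_7$:

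$$t(f_k-f_*)-(f_{k+1}-f_*)=h_7+2\mu\lambda S+\lambda\|g-\mu r\|^2\ \ge\ 0. \tag{4}$$

This proves (2). The numerator in $h_5$ equals $\|g-\mu r\|^2+\mu(L-\mu)\|r\|^2$, so $S=h_5+\frac{\|g-\mu r\|^2}{2(L-\mu)}$ (compare [5, Eq. (4)]). The polynomial in (4) therefore equals

$$h_7+2\mu\lambda\,h_5+\frac{\lambda L}{L-\mu}\|g-\mu r\|^2,$$

which is the required certificate. ∎

The interpolation inequality $h_5\ge0$ was not used to prove (2). We introduced $h_5$ only to put the certificate in the form given in [1].

### 2.3 Lifting and Duality

Identity (4) holds in every dimension, so we do not need the two structural results [1, Theorems 2 and 3]. For completeness, we note that both can be read from the residual $R$, without forming the Gram matrix of a certificate. Let $z_0=(f_*,f_k,f_{k+1})$, and let $z_\ell$ collect the $\ell$-th coordinates of the three points and three gradients.

*Lifting.* Suppose that the performance polynomial and all constraints have the form $P^0(z_0)+\sum_{\ell=1}^nP^1(z_\ell)$, with no constant terms. Then $R$ has this form too. If $R^0(z_0)+R^1(z_1)$ is a sum of squares, setting $z_1=0$ or $z_0=0$ shows that $R^0$ and $R^1$ are sums of squares. Hence multipliers that work for $n=1$ work for every $n$.

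*Duality.* Suppose that the constraints are linear forms in $z_0$ and $G=\sum_{\ell\ge1} z_\ell z_\ell^\top$. Then $R=w^\top z_0+\langle W,G\rangle$ for some vector $w$ and symmetric matrix $W$. This is a sum of squares exactly when $w=0$ and $W\succeq0$.

The semidefinite one-step PEP maximizes $f_{k+1}-f_*$ subject to the constraints, $G\succeq0$ and $f_k-f_*\le\Delta$, where $\Delta>0$. With multiplier $t\ge0$ for the last inequality, its Lagrangian is $t\Delta-R$. The supremum over $z_0$ and $G\succeq0$ is $t\Delta$ if $w=0$ and $W\succeq0$, and is infinite otherwise. Thus the dual problem minimizes $t\Delta$ over degree-1 certificates. This is the first level of the hierarchy in [1], where $t$ is further restricted to the contractive range $(0,1)$.

## 3 Obtaining the Convergence Bounds

We need one consequence of smoothness and one consequence of (1). For $s>0$, the Lipschitz condition and the Cauchy–Schwarz inequality give

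$$\nabla f(x_k+sd)^\top d-g^\top d\le Ls\|d\|^2. \tag{5}$$

Averaging over $[0,s]$ gives the standard descent lemma,

$$\frac{f(x_k+sd)-f_k}{s}-g^\top d\le\frac L2\,s\|d\|^2. \tag{6}$$

Next, write $d=e-g$, so that (1) reads $\|e\|\le\delta\|g\|$. For $b\in(0,1)$, expanding and applying Cauchy–Schwarz gives

$$-b\|d\|^2-g^\top d=(1-b)\|g\|^2-(1-2b)\,g^\top e-b\|e\|^2\ \ge\ q(b)\|g\|^2. \tag{7}$$

The constant $q(b)$ is the smaller of the two numbers $(1\pm\delta)\big(1-b(1\pm\delta)\big)$. It is therefore positive exactly when $b<1/(1+\delta)$.

### 3.1 The Armijo Rule

The noisy Armijo rule of [1] accepts $\gamma$ if

$$f_{k+1}\le f_k-\epsilon\gamma\|d\|^2, \tag{8}$$

$$f(x_k+\eta\gamma d)\ge f_k-\epsilon\eta\gamma\|d\|^2. \tag{9}$$

**Theorem 2.** *Let $\delta\in[0,1)$, $\eta>1$ and $0<\epsilon<1/(1+\delta)$. Every noisy Armijo step satisfies*

$$f_{k+1}-f_*\le\Big(1-\frac{4\mu\epsilon}{\eta L}\,q(\epsilon)\Big)(f_k-f_*),$$

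*and this bound has a degree-1 SOS certificate. If $\epsilon<(1-\delta)/(1+\delta)^2$, the same holds with $\bar q$ in place of $q$, which is [1, Theorem 4].*

*Proof.* We have

$$
\begin{aligned}
\frac{\eta L}{2\epsilon}\,(f_k-f_{k+1})
&\ \ge\ \frac L2\,\eta\gamma\|d\|^2 &&\text{by (8)}\\
&\ \ge\ \frac{f(x_k+\eta\gamma d)-f_k}{\eta\gamma}-g^\top d &&\text{by (6)}\\
&\ \ge\ -\epsilon\|d\|^2-g^\top d &&\text{by (9)}\\
&\ \ge\ q(\epsilon)\|g\|^2 &&\text{by (7)}.
\end{aligned}
$$

Apply Lemma 1 with $\lambda=2\epsilon q(\epsilon)/(\eta L)$. For the last assertion, (3) allows us to take $\lambda=2\epsilon\bar q(\epsilon)/(\eta L)$ instead, and $h_7$ is then exactly the constraint used in [1]. ∎

### 3.2 The Goldstein Rule

The noisy Goldstein rule of [1] accepts $\gamma$ if

$$\epsilon\gamma\|d\|^2\le f_k-f_{k+1}\le(1-\epsilon)\gamma\|d\|^2. \tag{10}$$

**Theorem 3.** *Let $\delta\in[0,1)$ and $\delta/(1+\delta)<\epsilon<1/2$. Every noisy Goldstein step satisfies*

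$$f_{k+1}-f_*\le\Big(1-\frac{4\mu\epsilon}{L}\,q(1-\epsilon)\Big)(f_k-f_*),$$

*and this bound has a degree-1 SOS certificate. If $1-\epsilon<(1-\delta)/(1+\delta)^2$, the same holds with $\bar q$ in place of $q$, which is [1, Theorem 5].*

*Proof.* Use the left half of (10), then (6), the right half of (10), and (7):

$$\frac{L}{2\epsilon}(f_k-f_{k+1})\ge\frac L2\gamma\|d\|^2\ge\frac{f_{k+1}-f_k}{\gamma}-g^\top d\ge-(1-\epsilon)\|d\|^2-g^\top d\ge q(1-\epsilon)\|g\|^2.$$

Lemma 1 and (3) give both assertions. ∎

The hypothesis of [1, Theorem 5] forces $\delta<\sqrt5-2$. The range of $\epsilon$ in Theorem 3 is nonempty for every $\delta<1$.

### 3.3 The Wolfe Conditions

Here $\gamma$ is accepted if

$$f_{k+1}\le f_k-c_1\gamma\|d\|^2,\qquad \nabla f(x_{k+1})^\top d\ge-c_2\|d\|^2. \tag{11}$$

For $\delta=0$ these are the usual Wolfe conditions. For $\delta>0$ the direction is noisy, but the second test uses the exact directional derivative at the trial point.

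**Theorem 4.** *Let $\delta\in[0,1)$ and $0<c_1<c_2<1/(1+\delta)$. Every step obeying (1) and (11) satisfies*

$$f_{k+1}-f_*\le\Big(1-\frac{2\mu c_1}{L}\,q(c_2)\Big)(f_k-f_*),$$

*and this bound has a degree-1 SOS certificate. The case $\delta=0$, in which $q(c_2)=1-c_2$, is [1, Theorem 6].*

*Proof.* Use the first test in (11), then (5), the second test, and (7):

$$\frac{L}{c_1}(f_k-f_{k+1})\ge L\gamma\|d\|^2\ge\nabla f(x_{k+1})^\top d-g^\top d\ge-c_2\|d\|^2-g^\top d\ge q(c_2)\|g\|^2.$$

Now apply Lemma 1. ∎

### 3.4 Necessity of the Hypotheses

Throughout this subsection, $\mu>0$ and $g\ne0$.

**No step can be omitted.** The proof of Theorem 2 invokes five hypotheses, each at one step: the two tests, smoothness, the noise bound and strong convexity. Without any one of them, no uniform factor $t<1$ is valid.

- Without (8), take $d=-g$ and $\gamma$ large.
- Without (9), take $d=-g$ and let $\gamma\to0$.
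- Without (1), take $d=0$.
- Without either curvature bound, take $f(u,v)=\frac12(\mu u^2+Lv^2)$, $x_k=(1/\mu,1/L)$ and $d=-g$. Even the best step has ratio $(L-\mu)^2/(L+\mu)^2$, which tends to $1$ as $L\to\infty$ or $\mu\to0$.

**The ranges of $\epsilon$ cannot be enlarged.** For $f=\frac\mu2\|x\|^2$ and $d=-(1+\delta)g$,

$$\frac{f_k-f_{k+1}}{\gamma\|d\|^2}=\frac1{1+\delta}-\frac{\mu\gamma}{2}.$$

If $\epsilon\ge1/(1+\delta)$, no $\gamma>0$ passes (8), so there is no Armijo step. If $\epsilon\le\delta/(1+\delta)$, then $\epsilon<1/(1+\delta)\le1-\epsilon$. Every sufficiently small $\gamma$ then passes (10), so the Goldstein rule has no contraction factor below $1$.

## 4 Conclusions and Future Work

Each rate bound of [1] follows from four consecutive inequalities and a completed square. Keeping the product $\gamma\|d\|^2$ intact removes the step-size bound and replaces five noise estimates by the single estimate (7). It also explains the better constants, since $\gamma$ and $\|d\|$ are no longer assigned their worst values independently.

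Strong convexity enters (2) only through Polyak's inequality. The contraction factors therefore also hold for nonconvex $L$-smooth functions that satisfy this inequality. We do not claim that the factors are tight, and determining the exact worst case of each noisy rule is a natural next step.

## References

[1] S. S. Y. Tan, A. Varvitsiotis, and V. Y. F. Tan. Analysis of optimization algorithms via sum-of-squares. arXiv:1906.04648. Theorem numbers refer to the revised version, whose Section 3 is devoted to inexact line search.

[2] A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 161:307–345, 2017.

[3] Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.*, 145:451–482, 2014.

[4] E. de Klerk, F. Glineur, and A. B. Taylor. On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions. *Optim. Lett.*, 11:1185–1199, 2017.

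[5] D. Berg Thomsen, M. Upadhyaya, B. Goujaud, A. Dieuleveut, and A. Taylor. Finding simple proofs for first-order optimization. arXiv:2607.08753, 2026.

[6] J. Nocedal and S. J. Wright. *Numerical Optimization*. Springer, second edition, 2006.

[7] S. Fridovich-Keil and B. Recht. Approximately exact line search. arXiv:2011.04721, 2020.

[8] B. T. Polyak. Gradient methods for the minimisation of functionals. *USSR Comput. Math. Math. Phys.*, 3(4):864–878, 1963.

[9] H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. In *ECML PKDD*, 2016.

[10] A. S. Berahas, L. Cao, and K. Scheinberg. Global convergence rate analysis of a generic line search algorithm with noise. *SIAM J. Optim.*, 31(2):1489–1518, 2021. arXiv:1910.04055.

[11] M. P. Friedlander and M. Schmidt. Hybrid deterministic-stochastic methods for data fitting. *SIAM J. Sci. Comput.*, 34(3):A1380–A1405, 2012.
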